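\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\new}{\mathrm{new}}

\begin{document}

\title{LineageCaching: A $(1-1/e-\epsilon)$-Approximation for Edge Caching of Fine-tuned AI Models with a Known Lineage}
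\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server that caches several AI models needs only one copy of each parameter block they share. For the resulting placement problem, Qu et al.\ obtained a $(1-\epsilon)/2$-approximation of the optimal cache hit ratio when the library has a constant number of shared blocks. In this paper, we raise the ratio and remove the bound on the number of shared blocks for libraries produced by fine-tuning. We assume that the tree along which the models were derived is given. Each derivation may replace an arbitrary set of blocks, provided that the volume removed between any ancestor and descendant is at most $\lambda$ times the volume added. Retraining layers in place has $\lambda=1$. Logarithmically many further blocks may be shared without restriction. For fixed $\lambda$ and $\epsilon$, we give a deterministic polynomial-time algorithm with ratio $(1-\epsilon)\rho_\Delta$, where $\rho_\Delta=1-(1-1/\Delta)^\Delta>1-1/e$ and at most $\Delta$ servers can serve any one request. We then show that, for arbitrary coverage patterns and every $\Delta\ge2$, exceeding $\rho_\Delta$ by a constant is NP-hard already with a constant number of shared blocks. Finally, under Gap-ETH, no constant ratio is achievable in polynomial time if $\lambda$ may grow, or if the number of unrestricted blocks may be superlogarithmic, at any computable rate.
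\end{abstract}

\section{Introduction}
Mobile users who run AI models on their own devices must first download them, often within a tight deadline. Caching models on wireless edge servers shortens the download, but each server has room for only part of the model library. Qu et al.~\cite{trim} observed that fine-tuned models keep many parameters of the models they come from, so that related models are cheap to store together. Their TrimCaching framework asks for the placement that maximizes the cache hit ratio when each server stores every parameter block at most once.

The main theorem of~\cite{trim} gives a $(1-\epsilon)/2$-approximation when the number $\beta$ of shared blocks in the whole library is constant. The algorithm enumerates all $2^\beta$ sets of shared blocks. For other libraries, the guarantee in~\cite{trim} is $1/\Gamma$, where $\Gamma$ is the largest number of model copies that fit in the network. This leaves a wide gap. When fine-tuned models are fine-tuned again, the number of shared blocks grows with the library. When each model retrains its own choice of layers, the sharing pattern is not even hierarchical. It is therefore natural to ask whether such libraries admit a constant ratio, and what the best ratio is.

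In this paper, we exploit a simple property of fine-tuning: a model that gives up a block of its parent must store a replacement. Irregular sharing thus comes with a storage cost, and the error made by simplifying the sharing pattern can be charged to that cost. We express this property through a \emph{$(\beta,\lambda)$-lineage} of the library. This is a derivation tree in which the removed volume is at most $\lambda$ times the added volume, together with $\beta$ exceptional blocks that may be shared arbitrarily. Let $n$ be the input length, let $\Delta$ be the largest number of servers that can meet the deadline of one request, and put
\begin{equation}
\rho_\Delta=1-(1-1/\Delta)^\Delta .
\end{equation}
Thus $\rho_1=1$, $\rho_2=3/4$, $\rho_3=19/27$, and $\rho_\Delta>1-1/e$ for every $\Delta$. Our contributions are the following.

\begin{enumerate}
\item We show that the special case of~\cite{trim} has a $(\beta,0)$-lineage. Any number of rounds of fine-tuning, each retraining an arbitrary set of layers of one parent, gives a $(0,1)$-lineage (Proposition~\ref{prop:examples}).
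\item Given a $(\beta,\lambda)$-lineage, our LineageCaching algorithm achieves the ratio $(1-\epsilon)\rho_\Delta$ without exceeding any capacity (Theorem~\ref{thm:main}). It runs in polynomial time for fixed $\lambda$ and $\epsilon$ and $\beta=O(\log n)$. For $\lambda=0$, the time is also polynomial in $1/\epsilon$.
\item For every $\Delta\ge2$ and $\epsilon>0$, with arbitrary coverage patterns, it is NP-hard to exceed $\rho_\Delta+\epsilon$ even for one fixed library (Proposition~\ref{prop:hard}). Hence $\rho_\Delta$ is the exact approximation threshold of the special case of~\cite{trim}.
\item Under Gap-ETH, neither $\lambda=O(1)$ nor $\beta=O(\log n)$ can be relaxed by a computable factor tending to infinity, even for one server and an arbitrarily small constant ratio (Theorem~\ref{thm:limits}).
\end{enumerate}

Section II discusses earlier work. Section III describes the system model and defines lineages. Section IV states the optimization problem and proves two hardness results. Section V develops the algorithm, Section VI treats libraries outside its range, and Section VII concludes.

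\section{Related Work}
For files of equal size without sharing, Shanmugam et al.~\cite{femto} obtained the ratio $\rho_\Delta$ through the pipage rounding of Ageev and Sviridenko~\cite{pipage}. For general packing constraints, Fleischer et al.~\cite{sap} showed that an $\alpha$-approximation for a single bin gives a $(1-1/e)\alpha$-approximation for many bins. With parameter sharing, the single-bin problem is set union knapsack~\cite{sukp}, and this is where the difficulty lies. Its greedy ratio $1-e^{-1/d}$~\cite{arul} tends to zero with the largest number $d$ of models containing one block, and $d$ is large for any popular pre-trained model.

The closest positive result is due to Sindelar, Sitaraman, and Shenoy~\cite{vm}. They obtain the ratio $1-1/e$ for placing virtual machines with shared memory pages, under a tree model and a cluster-tree extension of it. In the tree model, every page is inherited by all descendants, which corresponds to $\beta=\lambda=0$ here. We do not study the cluster-tree model. Full inheritance also underlies recent work on prefix caching~\cite{prefix}. For AI models, the extended version~\cite{trimext} of~\cite{trim} retains the ratio $(1-\epsilon)/2$ and the constant bound on shared blocks. A related scheduling problem is solved in~\cite{partial} for shared bottom layers and treated heuristically for blocks in arbitrary positions.

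For $\lambda=0$, the ratio $1-1/e$ can already be assembled from~\cite{sap} and the dynamic programs of~\cite{trim,vm}, and we do not claim that observation as new. Our main new ingredient is a single-server approximation scheme for every fixed $\lambda>0$, where descendants may discard arbitrary blocks. Its proof borrows the disjoint paths and level shifting that Borchers and Du~\cite{bd} used for restricted Steiner trees. We add a deletion step that pays for the extra storage, so the capacity is met exactly. The multi-server step is a deterministic counterpart of the reduction in~\cite{sap}. It applies the Frank--Wolfe method~\cite{fw} to the concave bound from~\cite{pipage}; a similar use of concavity appears in~\cite{dry}. Our lower bounds use Feige's partition systems~\cite{feige} and set systems with small intersections as in~\cite{nw}.

\section{Lineage-aware Model Caching Framework}
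\subsection{Network Scenario}
We use the network model of~\cite{trim}, with edge servers $\cM=\{1,\dots,M\}$, users $\cK=\{1,\dots,K\}$, and models $\cI=\{1,\dots,I\}$. Server $m$ has capacity $Q_m\ge0$, and model $i$ has size $D_i$. User $k$ requests model $i$ with probability $p_{k,i}$ and deadline $\bar T_{k,i}$. We normalize so that $\sum_{k,i}p_{k,i}=1$, and we ignore pairs with $p_{k,i}=0$.

Let $\cM_k$ be the set of servers covering user $k$. The latency of serving request $(k,i)$ from $m\in\cM_k$ is $T_{m,k,i}=D_i/\bar C_{m,k}+t_{k,i}$, where $\bar C_{m,k}$ is the link rate and $t_{k,i}$ is the inference time. A server $m\notin\cM_k$ relays the model at backhaul rate $C_{m,m'}$, so that
\begin{equation}
T_{m,k,i}=\min_{m'\in\cM_k}\left(\frac{D_i}{C_{m,m'}}+\frac{D_i}{\bar C_{m',k}}\right)+t_{k,i}.
\end{equation}
Coverage sets and rates are arbitrary inputs, and all numbers are rational. The network enters the problem only through
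\begin{equation}
\cS_{k,i}=\{m: T_{m,k,i}\le\bar T_{k,i}\},\qquad \Delta=\max_{k,i}|\cS_{k,i}|.
\end{equation}
We assume $\Delta\ge1$, since otherwise no request can be served.

\subsection{Model Library and Its Lineage}
Model $i$ consists of a nonempty set $\cJ_i\subseteq\cJ$ of parameter blocks, and block $j$ has size $D'_j>0$. We write $D(\cB)=\sum_{j\in\cB}D'_j$ for a set $\cB$ of blocks, so that $D_i=D(\cJ_i)$. A block is \emph{shared} if it lies in at least two models, and \emph{specific} otherwise.

\begin{definition}\label{def:lineage}
Let $\lambda\ge0$. A \emph{$(\beta,\lambda)$-lineage} consists of a set $\cE\subseteq\cJ$ of at most $\beta$ \emph{exceptional} blocks, a rooted tree on a node set $\cV\supseteq\cI$, and sets $\cB_v\subseteq\cJ\setminus\cE$ for $v\in\cV$. We require that $\cB_i=\cJ_i\setminus\cE$ for every model $i$, and that the following conditions hold.

(L1) For each block $j$, the nodes $v$ with $j\in\cB_v$, if any, form a connected subtree.

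(L2) Whenever $w$ is a descendant of $v$,
\begin{equation}
D(\cB_v\setminus\cB_w)\le\lambda\,D(\cB_w\setminus\cB_v).
\end{equation}
\end{definition}

Nodes outside $\cI$ can be viewed as checkpoints that no user requests. Condition (L1) says that a block is created once and then passed from parents to children. It is the connectivity condition of a perfect phylogeny~\cite{phylo}. Condition (L2) says that removed blocks are replaced. Neither condition limits the depth of the tree, its degrees, or the number of shared blocks.

In the next proposition, a \emph{new} block is one that occurs in no earlier model. In cases 2--4, the models are created one at a time. Each either consists entirely of new blocks or is derived from one earlier model, its parent.

\begin{proposition}\label{prop:examples}
The following libraries have the stated lineages.
\begin{enumerate}
\item A library with at most $\beta$ shared blocks has a $(\beta,0)$-lineage.
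\item Suppose that models are sequences of blocks, and each derived model is a prefix of its parent followed by new blocks. Then there is a $(0,0)$-lineage.
\item Suppose that each derived model deletes an arbitrary set of its parent's blocks and adds new blocks of at least the same total size. Then there is a $(0,1)$-lineage.
\item Suppose that each derived model replaces an arbitrary set of its parent's layers by new versions, with one block per version, and that any two versions of a layer differ in size by a factor of at most $\lambda$. Then there is a $(0,\lambda)$-lineage.
\end{enumerate}
\end{proposition}
\begin{proof}
In case 1, let $\cE$ be the set of shared blocks and attach every model to a root with no blocks.

In case 2, take the tree of all distinct prefixes, and attach each model as a leaf below its full sequence. By induction, a block is preceded by the same sequence in all models containing it. The nodes containing it are therefore one prefix and all its descendants. This gives (L1), and (L2) with $\lambda=0$.

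In cases 3 and 4, take the derivation forest and join its roots to a node with no blocks. Condition (L1) holds because every block is either new or inherited from the parent. Let $w$ be a descendant of $v$. In case 3, we have $D(\cB_v)\le D(\cB_w)$, and subtracting $D(\cB_v\cap\cB_w)$ gives (L2). In case 4, (L2) is trivial if $v$ is the added root. Otherwise it follows by summing over the layers in which $v$ and $w$ differ.
\end{proof}

Case 1 is the special case of~\cite{trim}. Case 2 covers repeated bottom-layer freezing and adapters stored as separate blocks. Case 3 covers the retraining of arbitrary layers, and case 4 also allows layer-wise quantization within a bounded range of precisions.

\subsection{Design Objective}
Let $x_{m,i}=1$ if model $i$ is placed on server $m$, and let $\bX_m$ be row $m$ of the matrix $\bX=(x_{m,i})$. A request is a hit if some server in $\cS_{k,i}$ holds the model. The cache hit ratio is thus
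\begin{equation}\label{eq:U}
U(\bX)=\sum_{k,i}p_{k,i}\Big[1-\prod_{m\in\cS_{k,i}}(1-x_{m,i})\Big].
\end{equation}

\section{Cache Hit Ratio Maximization and Its Hardness}
\subsection{Problem Formulation}
The placement problem of~\cite{trim} is
\begin{subequations}
\begin{align}
\mathcal P1:\ &\max_{\bX\in\{0,1\}^{M\times I}}\ U(\bX)\\
&\ \text{s.t. }\ D\Big(\bigcup_{i:\,x_{m,i}=1}\cJ_i\Big)\le Q_m,\quad\forall m\in\cM.\label{eq:cap}
\end{align}
\end{subequations}
We denote an optimal solution by $\bX^*$ and put $U^*=U(\bX^*)$. When a lineage is given, it counts toward the input length $n$.

\subsection{Problem Mapping}
We first identify the best ratio that one can hope for. We use the following form of Label Cover, obtained by applying parallel repetition~\cite{raz} to the regular 3SAT instances of Feige~\cite[Sec.~2]{feige}.

For every $\eta>0$, there are integers $d\ge1/\eta$ and $d'$ and finite sets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a simple bipartite graph with all left degrees $d'$ and all right degrees $d$, and a map $\pi_{m,w}:\Sigma\to\Sigma'$ for each edge $(m,w)$. Labels $a_m\in\Sigma$ and $a_w\in\Sigma'$ satisfy this edge if $\pi_{m,w}(a_m)=a_w$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction.

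\begin{proposition}\label{prop:hard}
For every integer $\Delta\ge2$ and every $\epsilon>0$, there is a fixed library for which it is NP-hard to distinguish $U^*=1$ from $U^*\le\rho_\Delta+\epsilon$ on networks with $|\cS_{k,i}|\le\Delta$ for all requests.
\end{proposition}
\begin{proof}
Take a Label Cover instance with $\eta=\epsilon/(2\Delta^2)$, and let its left vertices be the servers. Greedily give each server a color $c(m)\in\{1,\dots,\chi\}$, where $\chi=dd'+\Delta+1$, so that distinct servers with a common neighbor have different colors.

The blocks are $\cJ=\{1,\dots,\chi\}\times\Sigma$, each of size one. For every proper subset $Z$ of $\cJ$, the library has a model $i_Z$ with block set $\cJ\setminus Z$. This library depends only on $\Delta$ and $\epsilon$. Every server has capacity $|\cJ|-1$. Server $m$ must therefore omit some block $b_m$, and we may assume that it stores exactly the models $i_Z$ with $b_m\in Z$.

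There is one user for each tuple $(w,m_1,\dots,m_\Delta,f)$. Here $w$ is a right vertex, $m_1,\dots,m_\Delta$ are neighbors of $w$, possibly repeated, and $f:\Sigma'\to\{1,\dots,\Delta\}$. All users have equal weight. This user requests only $i_Z$, where
\begin{equation}
Z=\bigcup_{t=1}^{\Delta}\big\{(c(m_t),a): f(\pi_{m_t,w}(a))=t\big\}.
\end{equation}
The set $Z$ is proper because $\chi>\Delta$. The user is covered by $m_1,\dots,m_\Delta$ at a common rate, and its deadline equals the direct latency. Relaying takes strictly longer, so exactly these servers can serve the request. The construction takes polynomial time.

Suppose that a labeling satisfies all edges, and put $b_m=(c(m),a_m)$. For any user, the index $t=f(a_w)$ has $b_{m_t}\in Z$. Hence $U^*=1$.

Now suppose that every labeling satisfies at most an $\eta$ fraction of the edges, and consider any choice $b_m=(c'_m,a_m)$. Draw a user uniformly at random. Call $(w,m_1,\dots,m_\Delta)$ \emph{bad} if, for some $t\ne t'$,
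\[
c'_{m_t}=c(m_{t'})\quad\text{or}\quad \pi_{m_t,w}(a_{m_t})=\pi_{m_{t'},w}(a_{m_{t'}}).
\]
For fixed $t\ne t'$, the first event has probability at most $1/d\le\eta$, because the neighbors of $w$ have distinct colors. The probability of the second event is the expected fraction of satisfied edges when each $w$ takes the projected label of a random neighbor. It is thus at most $\eta$. The tuple is therefore bad with probability at most $2\Delta^2\eta=\epsilon$.

If the tuple is not bad, then $b_{m_t}\in Z$ requires $f(\pi_{m_t,w}(a_{m_t}))=t$. These $\Delta$ conditions involve distinct arguments of $f$. They are therefore independent, and each has probability $1/\Delta$. At least one holds with probability $\rho_\Delta$, so $U^*\le\rho_\Delta+\epsilon$.
\end{proof}

A fixed library has a constant number of shared blocks, so Proposition~\ref{prop:hard} applies to the special case of~\cite{trim}. The reduction uses arbitrary coverage sets, and we make no claim for geometric coverage.

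The next reduction shows that one round of fine-tuning can already produce any graph as its sharing pattern. As a result, the fully polynomial schemes available for hierarchical sharing cannot extend to $\lambda=1$ unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:nofptas}
Let $M=K=1$, and let a $(0,1)$-lineage be given. A $(1-\epsilon)$-approximation for $\mathcal P1$ cannot be computed in time polynomial in $n$ and $1/\epsilon$ unless $\mathrm P=\mathrm{NP}$. It cannot be computed in time $f(1/\epsilon)n^{O(1)}$, with $f$ computable, unless $\mathrm{FPT}=\mathrm W[1]$.
\end{proposition}
\begin{proof}
We reduce from $r$-Clique, which is NP-hard and is W[1]-hard with parameter $r$~\cite{df}. Given a graph on $\nu$ vertices, let the root have one unit block per vertex. Each edge gives a model that keeps the blocks of its two endpoints and replaces the other $\nu-2$ by new unit blocks. This star is a $(0,1)$-lineage. All models are equally popular and can be served in time.

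Put $\tau=\binom r2$ and $Q_1=\tau(\nu-2)+r$. A set of $\tau$ models fits if and only if its edges have at most $r$ endpoints, that is, form an $r$-clique. With $\epsilon=1/(\tau+1)$, a $(1-\epsilon)$-approximate solution thus has at least $\tau$ models if and only if an $r$-clique exists.
\end{proof}

\section{Libraries with a Known Lineage}
Throughout this section, a $(\beta,\lambda)$-lineage and $\epsilon\in(0,1)$ are given. We put
\begin{equation}\label{eq:params}
s=\lceil7/\epsilon\rceil,\qquad
\kappa=\begin{cases}1,&\lambda=0,\\ 2^{\lceil\lambda s\rceil+s},&\lambda>0.\end{cases}
\end{equation}
We first reduce $\mathcal P1$ to a sequence of single-server sub-problems, and then solve these by dynamic programming (DP).

\subsection{Concave Ascent and the Approximation Guarantee}
For profits $u_i\ge0$, write $u(\cA)=\sum_{i\in\cA}u_i$. The sub-problem of server $m$ is
\begin{equation}
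\mathcal P2_m:\ \max_{\cA\subseteq\cI}\ u(\cA)\quad\text{s.t. }\ D\Big(\bigcup_{i\in\cA}\cJ_i\Big)\le Q_m .
\end{equation}
The profits will be partial derivatives of a concave lower bound on $U$. For $\bX\in[0,1]^{M\times I}$, define $U(\bX)$ by~\eqref{eq:U}, let $z_{k,i}(\bX)=\sum_{m\in\cS_{k,i}}x_{m,i}$, and put
\begin{align}
\varphi(z)&=1-(1-z/\Delta)^\Delta,\\
\Phi(\bX)&=\sum_{k,i}p_{k,i}\,\varphi\big(z_{k,i}(\bX)\big).
\end{align}
On $[0,\Delta]$, we have $\varphi'\ge0$ and $-1\le\varphi''\le0$. Hence $\Phi$ is concave and has a nonnegative gradient. Algorithm~\ref{alg:main} increases $\Phi$ in small steps and then rounds one server at a time.

\begin{algorithm}[t]
\caption{LineageCaching}\label{alg:main}
\KwIn{An instance of $\mathcal P1$, a lineage, and $\epsilon$.}
\KwOut{A placement $\hat\bX$.}
Set $\gamma=1/(s\Delta^2)$, $L=s^2\Delta^2$, and $\bX^0=\mathbf 0$.\\
\For{$l=0,\dots,L-1$}{
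For each $m$, solve $\mathcal P2_m$ with $u_i=\frac{\partial\Phi}{\partial x_{m,i}}(\bX^l)$ by Algorithm~\ref{alg:dp}. Let $\bY^l_m$ be the indicator vector of the result.\\
$\bX^{l+1}=(1-\gamma)\bX^l+\gamma\bY^l$.
}
Set $\hat\bX=\bX^L$.\\
\For{$m\in\cM$}{
Replace row $m$ of $\hat\bX$ by the member of $\{\mathbf 0,\bY^0_m,\dots,\bY^{L-1}_m\}$ that maximizes $U(\hat\bX)$.
}
\end{algorithm}

\begin{proposition}\label{prop:outer}
Suppose that every call in Algorithm~\ref{alg:main} returns a feasible solution of $\mathcal P2_m$ with at least $\alpha=1-3/s$ times the optimal profit. Then $\hat\bX$ is feasible and $U(\hat\bX)\ge(1-\epsilon)\rho_\Delta U^*$.
\end{proposition}
\begin{proof}
Pad each product in~\eqref{eq:U} with ones so that it has $\Delta$ factors. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
U(\bX)\ge\Phi(\bX)\quad\text{for all }\bX\in[0,1]^{M\times I}.
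\end{equation}
Since $\varphi$ is nondecreasing with $\varphi(0)=0$ and $\varphi(1)=\rho_\Delta$, we also have $\Phi(\bX^*)\ge\rho_\Delta U^*$.

Each row of $\bX^*$ is feasible for its sub-problem. The hypothesis and the concavity of $\Phi$, with $\Phi(\mathbf 0)=0$, therefore give
\begin{align}
\langle\nabla\Phi(\bX^l),\bY^l-\bX^l\rangle
&\ge\langle\nabla\Phi(\bX^l),\alpha\bX^*-\bX^l\rangle\notag\\
&\ge\Phi(\alpha\bX^*)-\Phi(\bX^l)\notag\\
&\ge\alpha\rho_\Delta U^*-\Phi(\bX^l)=:G_l.\label{eq:direction}
\end{align}
Every feasible placement $\bX$ satisfies $\sum_{k,i}p_{k,i}z_{k,i}(\bX)\le\Delta U(\bX)\le\Delta U^*$. By linearity, the bound $\Delta U^*$ also holds for convex combinations of feasible placements, such as $\bX^l$. As $(z-z')^2\le\Delta(z+z')$ for $z,z'\in[0,\Delta]$, it follows that
\[
\sum_{k,i}p_{k,i}\big(z_{k,i}(\bY^l)-z_{k,i}(\bX^l)\big)^2\le2\Delta^2U^*.
\]
Taylor's theorem with $\varphi''\ge-1$, together with~\eqref{eq:direction}, now yields
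\[
G_{l+1}\le(1-\gamma)G_l+\gamma^2\Delta^2U^*.
\]
Since $G_0\le U^*$, we obtain $G_L\le(e^{-s}+\gamma\Delta^2)U^*\le2U^*/s$. Using~\eqref{eq:amgm} and $\rho_\Delta>1/2$, we conclude that
\[
U(\bX^L)\ge(\alpha-4/s)\rho_\Delta U^*\ge(1-\epsilon)\rho_\Delta U^*.
\]

Each product in~\eqref{eq:U} contains at most one variable from row $m$, so $U$ is affine in that row when the others are fixed. Row $m$ of $\bX^L$ is a convex combination of the candidates in the last loop. Replacing it by the best candidate does not decrease $U$. Every candidate is binary and satisfies~\eqref{eq:cap}, which completes the proof.
\end{proof}

\subsection{Solutions of Bounded Width}
We make the lineage binary by replacing each node having more than two children by a binary tree of copies of itself. The copies carry the same block set and are not models. This preserves (L1) and (L2) and at most doubles the number of nodes.

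Let $\cV_v$ be the subtree rooted at $v$, including $v$. For $\cA\subseteq\cV$, put
\[
\cB(\cA)=\bigcup_{v\in\cA}\cB_v,\qquad g(\cA)=D(\cB(\cA)).
\]
By (L1), each block occurring in the tree has a unique highest node containing it. We say that the block is \emph{born} there, and denote the blocks born at $v$ by $\cB_v^{\new}$. Two facts follow directly from (L1).

(F1) If $j$ is born at $v$ and $j\in\cB_w$, then $w\in\cV_v$, and every node on the path from $v$ to $w$ contains $j$.

(F2) If $w\in\cV_v$, then every block of $\cB_w\setminus\cB_v$ is born on the path from $v$ to $w$, strictly below $v$.

The \emph{frontier} $\cR_v(\cA)$ consists of the nodes $w\in\cA\cap\cV_v$ such that the path from $v$ to $w$ contains no other node of $\cA$. It equals $\{v\}$ if $v\in\cA$, and otherwise it is the union of the frontiers at the children of $v$. By (F1), a block born at $v$ lies in $\cB(\cA)$ if and only if it lies in $\cB(\cR_v(\cA))$. Therefore
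\begin{equation}\label{eq:cost}
g(\cA)=\sum_{v\in\cV}D\big(\cB_v^{\new}\cap\cB(\cR_v(\cA))\big).
\end{equation}
The \emph{width} of $\cA$ is $\max_v|\cR_v(\cA)|$. Equation~\eqref{eq:cost} allows a DP over sets of bounded width, but an optimal solution may have unbounded width. The following proposition removes this obstacle. Its proof deletes some subtrees of small profit, and spends the freed storage on inner nodes that cut every large frontier.

\begin{proposition}\label{prop:width}
Let $u_v\ge0$ for all $v\in\cV$. For every $\cA\subseteq\cV$, there is a set $\cA'\subseteq\cV$ of width at most $\kappa$ such that
\[
g(\cA')\le g(\cA)\quad\text{and}\quad u(\cA')\ge(1-2/s)\,u(\cA).
\]
\end{proposition}
\begin{proof}
If $\lambda=0$, let $\cA'$ consist of $\cA$ and all its ancestors. By (L2), this adds no block. Each frontier $\cR_v(\cA')$ is either $\{v\}$ or empty, as required. If $u(\cA)=0$, take $\cA'=\emptyset$. From now on, assume that $\lambda>0$ and $u(\cA)>0$.

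Call $v$ \emph{heavy} if $u(\cA\cap\cV_v)>u(\cA)/s$, and \emph{light} otherwise. The root is heavy, and all descendants of a light node are light. The lowest heavy nodes have disjoint subtrees, so there are fewer than $s$ of them. Consequently, fewer than $s$ nodes have two heavy children. Let $\Lambda$ be the set of blocks of $\cB(\cA)$ that are born at light nodes.

\emph{Step 1: freeing storage.}
The maximal light subtrees partition the light nodes, and the nodes of $\cA$ in each have profit at most $u(\cA)/s$. Scan these subtrees in any order and collect them into groups, closing a group as soon as its profit exceeds $u(\cA)/s$. At most $s-1$ groups are closed. There are thus at most $s$ groups, each of profit at most $2u(\cA)/s$.

Every block of $\Lambda$ is born in exactly one group. Hence some group, with node set $\cW$, satisfies
\begin{equation}\label{eq:free}
u(\cA\cap\cW)\le\frac{2u(\cA)}s,\qquad D(\Lambda_{\cW})\ge\frac{D(\Lambda)}s,
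\end{equation}
where $\Lambda_{\cW}$ consists of the blocks of $\Lambda$ born in $\cW$. If there are no light nodes, take $\cW=\emptyset$. The set $\cW$ is closed under taking descendants. By (F1), no node outside $\cW$ contains a block of $\Lambda_{\cW}$.

\emph{Step 2: pricing inner nodes.}
Call $v$ \emph{active} if $\cA\cap\cV_v\ne\emptyset$. Call $v$ a \emph{fork} if it has two active children, at least one of which is light. At every node with an active child, designate one active child as its main child. At a fork, do this so that the other child is light. The edges to main children divide the active nodes into vertex-disjoint downward paths. Each path ends at an active node without active children, which must belong to $\cA$.

For a fork $v$, let $P_v$ be the path that starts at its non-main child, and let $a(v)\in\cA$ be the last node of $P_v$. The paths $P_v$ are pairwise disjoint and consist of light nodes. By (F2), all blocks of $\cB_{a(v)}\setminus\cB_v$ are born on $P_v$. These block sets are therefore pairwise disjoint subsets of $\Lambda$. Summing over all forks and using (L2), we obtain
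\begin{align}
\sum_{v}D(\cB_v\setminus\cB(\cA))
&\le\sum_vD(\cB_v\setminus\cB_{a(v)})\notag\\
&\le\lambda\sum_vD(\cB_{a(v)}\setminus\cB_v)\le\lambda D(\Lambda).\label{eq:forks}
\end{align}
Let the \emph{rank} of a fork be the number of forks among its proper ancestors. Divide the forks into $\mu=\lceil\lambda s\rceil$ classes by rank modulo $\mu$. By~\eqref{eq:forks}, some class $\cC$, possibly empty, satisfies
\begin{equation}\label{eq:spend}
\sum_{v\in\cC}D(\cB_v\setminus\cB(\cA))\le\frac{\lambda D(\Lambda)}{\mu}\le\frac{D(\Lambda)}s.
\end{equation}

\emph{Step 3: the exchange.}
Put $\cA'=(\cA\cup\cC)\setminus\cW$. The profit bound follows from~\eqref{eq:free}. Moreover,
\[
\cB(\cA')\subseteq\big(\cB(\cA)\setminus\Lambda_{\cW}\big)\cup\bigcup_{v\in\cC}\big(\cB_v\setminus\cB(\cA)\big).
\]
Hence~\eqref{eq:free} and~\eqref{eq:spend} give $g(\cA')\le g(\cA)$.

\emph{Step 4: the width.}
Fix $v$ with $\cR_v(\cA')\ne\emptyset$. The paths from $v$ to the nodes of $\cR_v(\cA')$ form a binary tree $F$ whose leaves are exactly these nodes. The leaves are active and lie outside $\cW$, so the same holds for all nodes of $F$. The non-leaf nodes of $F$ lie outside $\cA'$, and hence outside $\cC$.

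Consider the non-leaf nodes on one root-to-leaf path of $F$. The forks among them have consecutive ranks and avoid $\cC$, so there are fewer than $\mu$ of them. Any other node with two children in $F$ has two heavy children, and there are fewer than $s$ such nodes. Every root-to-leaf path of $F$ thus passes fewer than $\mu+s$ branching nodes. It follows that $F$ has at most $2^{\mu+s}=\kappa$ leaves.
\end{proof}

\subsection{DP-based Approach for the Sub-problems}
Suppose that the nodes have nonnegative integer profits $\dot u_v$. For a node $v$, a set $\cR\subseteq\cV_v$ with $|\cR|\le\kappa$, and an integer $\omega$, let $\cT(v,\cR,\omega)$ be the minimum of
\[
\sum_{w\in\cV_v}D\big(\cB_w^{\new}\cap\cB(\cR_w(\cA))\big)
\]
over all $\cA\subseteq\cV_v$ such that $\cR_v(\cA)=\cR$, $\dot u(\cA)=\omega$, and $|\cR_w(\cA)|\le\kappa$ for every $w\in\cV_v$. A minimum over no choices is $\infty$.

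The frontier at $w$ depends only on $\cA\cap\cV_w$. Splitting $\cA$ among $v$ and the subtrees of its children $c$ therefore gives the recurrence
\begin{equation}\label{eq:dp}
\begin{split}
\cT(v,\cR,\omega)={}&D\big(\cB_v^{\new}\cap\cB(\cR)\big)\\
&+\min\sum_{c}\cT(c,\cR_c,\omega_c),
\end{split}
\end{equation}
where the minimum ranges over the following choices.
\begin{itemize}
\item If $\cR=\{v\}$, then $v$ is selected. The frontiers $\cR_c$ are arbitrary and $\sum_c\omega_c=\omega-\dot u_v$.
\item If $v\notin\cR$, then $v$ is not selected. Here $\cR_c=\cR\cap\cV_c$ and $\sum_c\omega_c=\omega$.
\end{itemize}
All other entries are $\infty$. At a leaf, the sums over $c$ are zero. By~\eqref{eq:cost}, the entries at the root give the least value of $g(\cA)$ for each profit among all sets of width at most $\kappa$. A minimizing set is recovered by backtracking.

Algorithm~\ref{alg:dp} combines this DP with standard profit rounding~\cite{ik}. It enumerates the exceptional blocks in the way that~\cite{trim} enumerates all shared blocks.

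\begin{algorithm}[t]
\caption{Frontier DP for $\mathcal P2_m$}\label{alg:dp}
\KwIn{Profits $u_i$, capacity $Q_m$, the lineage, and $s$.}
\KwOut{A set of models for server $m$.}
Set $u_i=0$ whenever $D_i>Q_m$. If all profits are now zero, return $\emptyset$.\\
Set $\theta=(\max_iu_i)/(sI)$.\\
\For{$\cN\subseteq\cE$ with $D(\cN)\le Q_m$}{
Let $\cI_{\cN}=\{i\in\cI:\cJ_i\cap\cE\subseteq\cN\}$.\\
Set $\dot u_i=\lfloor u_i/\theta\rfloor$ on $\cI_{\cN}$, and $\dot u_v=0$ on all other nodes.\\
Using~\eqref{eq:dp}, find $\cA_{\cN}\subseteq\cV$ of width at most $\kappa$ that maximizes $\dot u(\cA_{\cN})$ subject to $g(\cA_{\cN})\le Q_m-D(\cN)$.
}
Return the set $\cA_{\cN}\cap\cI_{\cN}$ of largest profit $u$.
\end{algorithm}

\begin{proposition}\label{prop:dp}
Algorithm~\ref{alg:dp} returns a feasible solution of $\mathcal P2_m$ with at least $1-3/s$ times the optimal profit. It uses $2^\beta n^{O(\kappa)}s^{O(1)}$ arithmetic operations.
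\end{proposition}
\begin{proof}
Every block of a model in $\cA_{\cN}\cap\cI_{\cN}$ lies in $\cN\cup\cB(\cA_{\cN})$. This set has size at most $Q_m$, so the output is feasible.

Let $\cA^*$ be optimal for $\mathcal P2_m$. Line 1 does not change the profit of any feasible set, and its early return is optimal. Otherwise, every model of positive profit now fits by itself, so $\max_iu_i\le u(\cA^*)$. Consider the iteration with $\cN=\cE\cap\bigcup_{i\in\cA^*}\cJ_i$. Then $\cA^*\subseteq\cI_{\cN}$ and $g(\cA^*)\le Q_m-D(\cN)$. Moreover,
\[
\theta\dot u(\cA^*)\ge u(\cA^*)-\theta I\ge(1-1/s)u(\cA^*).
\]
Proposition~\ref{prop:width}, applied to $\cA^*$ and the profits $\dot u$, shows that $\dot u(\cA_{\cN})\ge(1-2/s)\dot u(\cA^*)$. Hence
\[
u(\cA_{\cN}\cap\cI_{\cN})\ge\theta\dot u(\cA_{\cN})\ge(1-3/s)u(\cA^*).
\]

There are at most $2^\beta$ iterations. In each, a node has at most $(|\cV|+1)^\kappa$ frontiers and $sI^2+1$ profit values. An entry of~\eqref{eq:dp} combines entries of at most two children, which gives the stated bound.
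\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Given an instance of $\mathcal P1$, a $(\beta,\lambda)$-lineage, and $\epsilon\in(0,1)$, the LineageCaching algorithm deterministically finds a feasible placement $\hat\bX$ with
\[
U(\hat\bX)\ge(1-\epsilon)\Big[1-\Big(1-\frac1\Delta\Big)^{\Delta}\Big]U(\bX^*).
\]
Its running time is $2^\beta n^{O(\kappa)}\epsilon^{-O(1)}$, where $\kappa=1$ if $\lambda=0$ and $\kappa=2^{O((1+\lambda)/\epsilon)}$ otherwise. In particular, the time is polynomial for fixed $\lambda$ and $\epsilon$ and $\beta=O(\log n)$, whatever the total number of shared blocks.
\end{theorem}
\begin{proof}
The guarantee follows from Propositions~\ref{prop:outer} and~\ref{prop:dp}. Algorithm~\ref{alg:main} makes $ML\le s^2M^3$ calls to Algorithm~\ref{alg:dp} and evaluates $U$ at most $M(L+1)$ times. The entries of $\bX^l$ are integer multiples of $\gamma^l$, and $U$ and $\Phi$ are polynomials of degree at most $\Delta\le M$. The finite DP entries are sums of block sizes. All numbers therefore have bit length polynomial in $n$ and $s$, and the time bound follows from~\eqref{eq:params}.
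\end{proof}

For $\lambda=0$, the loss of $\epsilon$ can be absorbed into the gap between $\rho_\Delta$ and $1-1/e$. Indeed, $(1-1/\Delta)^\Delta\le e^{-1-1/(2\Delta)}$ gives $\rho_\Delta\ge1-1/e+1/(4e\Delta)$. The choice $\epsilon=1/(11\Delta)$ thus achieves the ratio $1-1/e$ in time $2^\beta n^{O(1)}$. This applies to the special case of~\cite{trim}, where Proposition~\ref{prop:examples} supplies the lineage with no further input. For $\lambda=1$, Proposition~\ref{prop:nofptas} shows that the exponent of $n$ must depend on $\epsilon$ unless $\mathrm{FPT}=\mathrm W[1]$.

\section{The General Case: Limits of Parameter Sharing}
We now show that the ranges of $\beta$ and $\lambda$ in Theorem~\ref{thm:main} cannot be enlarged. The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts the following for some $\delta,\delta'>0$. No randomized algorithm with running time $O(2^{\delta N})$ distinguishes satisfiable 3SAT formulas with $N$ variables and $O(N)$ clauses from those in which less than a $1-\delta'$ fraction of the clauses can be satisfied.

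The Densest $r$-Subgraph problem asks for at most $r$ vertices of a $\nu$-vertex graph that span as many edges as possible. Chalermsook et al.~\cite{gapeth} proved that, under Gap-ETH, it has no constant-factor approximation in time $f(r)\nu^{O(1)}$ for any computable $f$.

\begin{theorem}\label{thm:limits}
Assume Gap-ETH, and let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing, and unbounded. Even for $M=K=1$, no polynomial-time algorithm achieves a positive constant ratio for $\mathcal P1$ on either of the following classes:
\begin{enumerate}
\item libraries given with a $(0,h(I))$-lineage;
\item libraries with at most $h(I)\log_2I$ shared blocks, which have an $(h(I)\log_2I,0)$-lineage.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an instance of Densest $r$-Subgraph with $r\ge2$ and $I\ge2$ edges. Delete its isolated vertices, so that $\nu\le2I$. Put $\ell=\lceil\log_2\nu\rceil\le3\log_2I$ and $q=2^{3r(r+1)}$.

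We first assign a word $\sigma_v\in\{1,\dots,q\}^\ell$ to each vertex $v$. Let $\xi(v,w)$ be the number of positions in which $\sigma_v$ and $\sigma_w$ agree. For independent uniform words,
\[
\mathbb E\sum_{v\ne w}q^{\xi(v,w)}\le\nu^2(2-1/q)^\ell\le2^{3\ell}.
\]
Fix the symbols one at a time without increasing the conditional expectation. This takes time polynomial in $\nu$ and $q$, because the conditional expectation of each term is a product over positions. The resulting words satisfy
\begin{equation}\label{eq:design}
\xi(v,w)\le\frac{3\ell}{\log_2q}=\frac{\ell}{r(r+1)}\quad\text{for all }v\ne w.
\end{equation}

Create a unit block for each pair in $\{1,\dots,\ell\}\times\{1,\dots,q\}$, and let $\cH_v=\{(t,\sigma_v(t)):1\le t\le\ell\}$. For each edge $vw$, create a model consisting of $\cH_v\cup\cH_w$ and one specific block of size $\ell/(2r^2)$. All models are equally popular and can be served in time. The capacity is $Q_1=(r+1/4)\ell$.

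A set of edges with at most $r$ endpoints needs storage at most
\[
r\ell+\binom r2\frac{\ell}{2r^2}\le Q_1.
\]
If a set of edges has more than $r$ endpoints, choose $r+1$ of them. By~\eqref{eq:design}, the union of their sets $\cH_v$ already has size at least
\[
(r+1)\ell-\binom{r+1}2\frac{\ell}{r(r+1)}=(r+1/2)\ell>Q_1.
\]
Feasible placements are therefore exactly the edge sets with at most $r$ endpoints, and the reduction preserves approximation ratios.

The library has at most $q\ell\le3q\log_2I$ shared blocks. It also has a $(0,2r^2q)$-lineage, namely the star whose root holds all $q\ell$ unit blocks and whose leaves are the models. Indeed, each model removes volume at most $q\ell$ and adds volume $\ell/(2r^2)$.

Let $I_0(r)$ be the least integer with $h(I_0(r))\ge2r^2q$. This is a computable function of $r$. If $I\ge I_0(r)$, the library belongs to both classes, and we run the supposed approximation algorithm. Otherwise, the graph has fewer than $2I_0(r)$ vertices, and we solve the instance by exhaustive search. This gives a constant-factor approximation in time $f(r)\nu^{O(1)}$ with $f$ computable, contradicting~\cite{gapeth}.
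\end{proof}

The lineage in this proof has depth one. A derivation tree alone is therefore not enough for a constant ratio under Gap-ETH. The replacement condition (L2) is what makes fine-tuned libraries approximable.

\section{Conclusions}
We studied parameter-sharing model placement for libraries with a known $(\beta,\lambda)$-lineage. For fixed $\lambda$ and $\epsilon$ and logarithmic $\beta$, LineageCaching attains the ratio $(1-\epsilon)\rho_\Delta$ in polynomial time. This improves the ratio $(1-\epsilon)/2$ of TrimCaching and extends it from constantly many shared blocks to repeated fine-tuning of arbitrary layers. For arbitrary coverage patterns, $\rho_\Delta$ is optimal on this class unless $\mathrm P=\mathrm{NP}$, and under Gap-ETH the ranges of $\beta$ and $\lambda$ are optimal as well.

The results are theoretical. For $\lambda>0$, the exponent of the running time is large, and we do not know its best dependence on $\epsilon$. We also leave open whether $\rho_\Delta$ can be exceeded for fixed $\Delta\ge2$ when there are no exceptional blocks.

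\end{document}
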